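# Which Decision Boundaries Survive Sample Compression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample compression replaces $n$ training points in $\mathbb R^p$ by $m$ linear combinations of them. In discriminant analysis, mixing the classes has been thought to rule out quadratic boundaries, and compressing them separately has been proposed as a route to more flexible ones. We determine which boundaries can be learned from a sketch. For every sketching matrix chosen without the labels, the effective sample size for a boundary of degree $r$ is $N_r=\sum_i\ell_i^r$, where the $\ell_i$ are the leverage scores of the matrix. We prove matching minimax bounds of order $\sqrt{p^r/N_r}$ on the excess misclassification error, for Gaussian classes ($r=2$) and for polynomial logistic models with Gaussian features. For general smooth classes whose moments first differ at order $r$, the sketch carries information of order $N_r$ about the labels. For the usual sparse Rademacher sketches, quadratic discriminant analysis from mixed samples requires exactly $m\asymp p\sqrt n$ rows. Separate compression improves this to $p^2$, but gives no improvement at any degree $r\ge3$, where both schemes require $m\asymp p\,n^{1-1/r}$.

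## 1 Introduction

Compression, or sketching, scales a classifier to large data by replacing the training matrix $X\in\mathbb R^{n\times p}$ with $QX$, where $Q$ has $m\ll n$ rows. Ye et al. (2017) apply one matrix $Q$ to the whole sample and train Linear Discriminant Analysis (LDA). Lapanowski and Gaynanova (2020) instead compress each class with its own sparse Rademacher matrix.

The second paper makes two observations that motivate our work. First, a jointly compressed sample has no class label, from which the authors conclude that joint compression cannot be extended to Quadratic Discriminant Analysis (QDA). Second, separately compressed samples look Gaussian even when the true boundary is strongly non-linear. The authors view this as robustness, and they also suggest combining compression with kernel discriminant analysis.

Both observations raise the same question: *how much of the difference between the classes is still present in a sketch?* A learner can keep the labels, and can keep $Q$ by storing a random seed, so the appearance of the rows of $QX$ does not settle the matter. Joint compression is also of independent interest, since it is the only option when the labels arrive after the features have been discarded.

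We answer this question as follows.

- We show that QDA is possible from a mixed sketch. After a rotation, each compressed sample has a *fractional label*, and the class covariances can be recovered by regression.
- We find the minimax excess error, up to constants, for every fixed matrix $Q$ and at every polynomial degree $r$. It depends on $Q$ only through $N_r=\sum_i\ell_i^r$.
- We show that separate compression improves on joint compression for QDA, but not at any degree $r\geq3$ under the sparsity used in practice.
- We prove that $N_r$ also measures the information about the labels for non-Gaussian classes. For Lipschitz regression functions, compression to $m=n^{1-\epsilon}$ samples leaves an excess error of order $\sqrt\epsilon$, however large $n$ is.

### 1.1 Related Works

Lapanowski and Gaynanova (2020) bound the excess error of Compressed LDA for Gaussian classes and study Compressed QDA empirically. Falcone et al. (2019) use class-wise sketches to rebalance the data. These works study particular procedures. We know of no earlier result on the best error achievable from a compressed training sample with non-linear boundaries.

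Reeves (2016) and Dereziński (2023) quantify how close sketched data are to Gaussian or sub-Gaussian data. Such approximations do not suffice here. At degree $r$ the two classes must remain indistinguishable for $m$ up to $n^{1-1/r}$, where lower-order departures from normality can already be visible.

The closest work is that of Fan et al. (2026) on empirical Bayes regression. In our notation, they estimate the common law of $n$ independent scalars from $m$ noisy linear measurements, without labels. They show that $m\ge n^{1-c(k)}$ suffices for the $k$-th moment, for some $c(k)>0$, and that $m\geq n^{1-o(1)}$ is the threshold for the whole law. Our estimator (3) is a relative of their method of moments, and Theorem 4 is a quantitative classification analogue of their threshold. Our upper and lower bounds go further in that they match for each individual matrix, at each order, and in the dimension $p$.

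We borrow several ideas. Regressing squares on eigenvalues is classical for variance components; see Dicker (2014) for related moment estimators, and Maiboroda and Sugakova (2019) for similar weights in mixtures. Fitting a logistic model from label moments follows Patrini et al. (2014). Projection of scores goes back to Stam (1959), and Lemma 5 is a variance-drop argument in the spirit of Artstein et al. (2004). For a single sum of i.i.d. variables, the first- and second-order decay of correlation is studied by Dembo et al. (2001) and Johnson (2020).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $A^{\circ k}$ for the entrywise power. The $N(0,I_p)$ density is $\gamma$, and $\|g\|_q$ is the $L^q(\gamma)$ norm. The orthonormal Hermite polynomials are $h_\alpha$. Total variation distance is $\mathrm{TV}$. Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on the degree $r$ and on a fixed model constant $K\ge2$.

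## 2 Discriminant Analysis from a Mixed Sketch

### 2.1 Review of Sample Compression

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $y_i=\pm1$ equally likely. Let $X$ have rows $\mathbf x_i$, and let $Y=(y_i)$. Denote the class densities by $f_\pm$, and set $d=(f_+-f_-)/2$ and $\eta(\mathbf x)=\mathbb E[y\mid\mathbf x]$. A classifier $\psi$ has excess misclassification error

$$R(\psi)-R_{\rm opt}=\tfrac12\int(|d|-\psi d)=\mathbb E\big[|\eta|\,\mathbb 1\{\psi\neq\operatorname{sign}\eta\}\big].$$

**Definition 1.** A *sketch* is a matrix $Q$ with $n$ columns, drawn by a fixed rule that may use $Y$ but not $X$. The learner observes $(Q,QX,Y)$. For a model $\mathcal F$, we write $\mathcal R(\mathcal F,Q)$ for the minimax expected excess error over $\mathcal F$.

Let $P$ be the orthogonal projection onto the row space of $Q$. Given $Q$, observing $QX$ is equivalent to observing $PX$.

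**Definition 2.** The *leverage scores* are $\ell_i=P_{ii}$, and

$$N_r=\sum_i\ell_i^r,\qquad M_r=N_r+\sum_{i,j}y_iy_jP_{ij}^r .$$

The last sum lies in $[0,n]$, because $0\preceq P^{\circ r}\preceq I$ by the Schur product theorem. If $Q$ does not use the labels, then $\mathbb EM_r=2\,\mathbb EN_r$.

A *sparse Rademacher* matrix has i.i.d. entries equal to $\pm1$ with probability $s/2$ each, and to $0$ otherwise.

**Definition 3.** *Joint compression* $Q_{\rm joint}$ is an $m\times n$ sparse Rademacher matrix with the all-ones row $\mathbf 1^\top$ appended. *Separate compression* $Q_{\rm sep}$, for even $m$, applies an independent sparse Rademacher matrix with $m/2$ rows to each class, and also records the sum of each class.

The compressed samples and class means of Lapanowski and Gaynanova (2020), with $m/2$ rows per class, are functions of the observation under $Q_{\rm sep}$.

### 2.2 Fractional-Label QDA

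**Definition 4.** In the model $\mathcal G$, class $y$ is $N(\mu_y,\Sigma_y)$. All parameters are unknown, the covariances are positive definite, and $K^{-1}\Sigma_-\preceq\Sigma_+\preceq K\Sigma_-$.

Suppose that the row space of $Q$ contains $\mathbf 1$. Let $W$ be the subspace of the row space orthogonal to $\mathbf 1$ and $Y$, and let $m'=\dim W$. By the spectral theorem, $W$ has an orthonormal basis with

$$\mathbf u_j^\top\operatorname{diag}(Y)\,\mathbf u_l=\lambda_j\mathbb 1\{j=l\},\qquad \lambda_j\in[-1,1].$$

The vectors $\xi_j=X^\top\mathbf u_j$ can be computed from the sketch. Given $(Q,Y)$, they are jointly Gaussian, centered and uncorrelated. They are therefore independent, with

$$\xi_j\sim N\Big(0,\ \tfrac{1+\lambda_j}2\Sigma_++\tfrac{1-\lambda_j}2\Sigma_-\Big).\tag{1}$$

Thus $\lambda_j$ acts as a fractional label for $\xi_j$. We regress $\xi_j\xi_j^\top$ on $\lambda_j$ and extrapolate to $\pm1$.

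**Algorithm 1 (Fractional-Label QDA).** Bars denote averages.

1. Compute $(\xi_j,\lambda_j)$ for $j\le m'$, $\Lambda=\sum_j(\lambda_j-\bar\lambda)^2$ and $v=PY-\bar y\mathbf 1$.
2. For $y=\pm1$, set
$$\widehat\mu_y=\overline X+(y-\bar y)\frac{X^\top v}{\|v\|^2},\qquad \widehat\Sigma_y=\sum_j\Big\{\frac1{m'}+\frac{(y-\bar\lambda)(\lambda_j-\bar\lambda)}{\Lambda}\Big\}\xi_j\xi_j^\top.\tag{2}$$
3. Return the QDA rule with these estimates and equal priors. If an estimate is undefined or some $\widehat\Sigma_y$ is not positive definite, return a constant rule.

### 2.3 Polynomial Boundaries

**Definition 5.** In the model $\mathcal P_r$, we have $\mathbf x\sim N(0,I_p)$, $\mathbb E\eta=0$ and $\eta=\tanh g$, where $g$ is a polynomial of degree at most $r$ with $\|g\|_2\le K$.

This is logistic regression with a polynomial kernel. The marginal law of the features is known, which isolates the information linking the features to the labels.

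Let $\mathbf z_i$ be the $i$-th row of $PX$. For $|\alpha|=k\geq1$, we estimate $c_\alpha=\mathbb E[y\,h_\alpha(\mathbf x)]$ by

$$\widehat c_\alpha=\frac1{N_k}\sum_{i:\,\ell_i>0}y_i\,\ell_i^{k/2}\,h_\alpha\big(\mathbf z_i/\sqrt{\ell_i}\big).\tag{3}$$

We then classify by the sign of

$$\widehat g=\operatorname*{argmin}_{\deg g\le r,\ \|g\|_2\le K}\ \int\gamma\log\cosh g-\sum_{1\le|\alpha|\le r}\widehat c_\alpha\int\gamma\,g\,h_\alpha .\tag{4}$$

## 3 Error Bounds

Our main result shows that both rules are optimal for every matrix.

**Theorem 1.**

(a) *For every fixed $Q$ whose row space contains $\mathbf 1$,*
$$\mathcal R(\mathcal G,Q)\asymp\min\big\{1,\ p/\sqrt{N_2}\big\},$$
*and Algorithm 1 attains this rate.*

(b) *For every fixed $Q\ne0$ and $1\le r\le p$,*
$$\mathcal R(\mathcal P_r,Q)\asymp\min\big\{1,\ \sqrt{p^r/N_r}\big\},$$
*and rule (4) attains this rate.*

(c) *Both lower bounds hold for every sketch, including those that use the labels, with $N_r$ replaced by $\mathbb EM_r$.*

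Taking $Q=I_n$ gives $N_r=n$ and the full-sample rates, so $N_r$ is an effective sample size. The square root appears because no margin condition is imposed.

If $Q$ has rank $m$, then $m^r/n^{r-1}\le N_r\le m$. Sub-sampling attains the upper end, and sketches with equal leverage scores attain the lower end. All label-free sketches of a given rank are thus equally good for $r=1$. For $r\geq2$, spreading the samples evenly is the worst choice.

We next evaluate the two schemes of Definition 3.

**Assumption 1.** We have $n\geq2$ and $\min\{ns,\,n/m\}\ge C_0\log n$, for a sufficiently large absolute constant $C_0$.

**Theorem 2.** *Under Assumption 1, set*
$$\overline N_r=\frac{m^r}{n^{r-1}}+\frac m{(ns)^{r-1}}.$$

(a) *$\mathcal R(\mathcal G,Q_{\rm joint})\asymp\min\{1,p/\overline N_2^{1/2}\}$ and $\mathcal R(\mathcal G,Q_{\rm sep})\asymp\min\{1,p/\sqrt m\}$.*

(b) *For $1\le r\le p$, $\mathcal R(\mathcal P_r,Q_{\rm joint})\asymp\min\{1,(p^r/\overline N_r)^{1/2}\}$.*

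(c) *For $3\le r\le p$, the rate in (b) is also the rate of $\mathcal R(\mathcal P_r,Q_{\rm sep})$, provided that $r$ is odd or $ns\ge\sqrt m$.*

Lapanowski and Gaynanova (2020) use sparsity of order $n^{-1/2}$. For $s\ge n^{-1/2}$ and $r\geq2$, the second term of $\overline N_r$ is at most $\max\{1,m^r/n^{r-1}\}$, so it does not affect the rates. Within the range of Assumption 1, the number of rows necessary and sufficient for a fixed small excess error then has the following order.

| Boundary | Joint compression | Separate compression |
|---|---|---|
| Quadratic (QDA) | $p\sqrt n$ | $p^2$ |
| Degree $r\ge3$ | $p\,n^{1-1/r}$ | $p\,n^{1-1/r}$ |

Three of the four entries grow with $n$. At fixed $m$, mixing in more data makes these boundaries harder to learn.

The main difficulty is the lower bound, since $QX$ has dependent, non-Gaussian rows and no tractable density. We use two facts. A perturbation of $\mathbf x_i$ that preserves its moments below order $r$ is an $r$-th derivative. Moreover, a unit shift of $\mathbf x_i$ has the same effect on the sketch as a shift of the *other* samples of length about $\sqrt{\ell_i}$. Moving all $r$ derivatives onto the other samples produces the factor $\ell_i^{r/2}$.

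## 4 Extensions

### 4.1 General Class Distributions

The role of $N_r$ is not tied to Gaussian features.

**Definition 6.** A smooth positive density $f$ is *$(r,J)$-regular*, with $J\geq1$, if
$$\int\langle A,\nabla^kf\rangle^2/f\le J\|A\|^2$$
for all $1\le k\le r$ and all tensors $A$ of order $k$.

**Theorem 3.** *Suppose that the moments of $f_+$ and $f_-$ first differ at order $r$, that both densities are $(r,J)$-regular, and that $\nu=(f_++f_-)/2$ satisfies a Poincaré inequality. Then there are constants $c,C>0$, depending only on $f_\pm$, such that for every $n$ and every fixed $Q$,*
$$c\,N_r\le I(Y;QX)\le C\,N_r ,$$
*where $I$ denotes mutual information.*

The hypotheses hold, for instance, for any two distinct finite mixtures of non-degenerate Gaussians. Some smoothness is necessary: for features with finite support, one generic linear combination determines the whole sample.

### 4.2 Nonparametric Boundaries

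Let $\mathcal L$ be the model in which $\mathbf x\sim N(0,I_p)$, $\mathbb E\eta=0$ and $\eta$ is 1-Lipschitz.

**Theorem 4.** *Fix $p\geq1$ and $\epsilon\in(0,1)$. Let $m\asymp n^{1-\epsilon}$ and $s\ge n^{-1/2}$. For both $Q=Q_{\rm joint}$ and $Q=Q_{\rm sep}$,*
$$c\sqrt\epsilon\le\liminf_{n\to\infty}\mathcal R(\mathcal L,Q)\le\limsup_{n\to\infty}\mathcal R(\mathcal L,Q)\le\sqrt\epsilon ,$$
*where $c>0$ is an absolute constant.*

Hence no method trained on these compressed samples, kernel discriminant analysis included, is consistent over $\mathcal L$ under polynomial compression. Sub-sampling is consistent whenever $m\to\infty$.

## 5 Discussion

A sketch loses the differences between the classes one moment at a time, and $\sum_i\ell_i^r$ measures what remains at order $r$. Mixing the classes does not prevent QDA, although it costs rows. Separating them removes this cost at order two, but not at higher orders. For kernel methods, our results suggest applying the feature map before compressing.

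Our results are theoretical and concern statistical accuracy; we make no claim about running time. The upper bounds for $\mathcal P_r$ and $\mathcal L$ use the known marginal law, and it would be useful to remove this assumption. We have not determined the rate of separate compression for even $r\ge4$ when $ns<\sqrt m$.

## Appendix A Proofs of Theoretical Results

Theorem 1 rests on Lemmas 1–3 and Theorem 5, which in turn use Lemmas 4 and 5. Theorem 2 also needs Lemma 6.

A *test function* is a smooth bounded function whose derivatives of each order are bounded. We use two standard facts (see Bakry et al., 2014).

- *Hypercontractivity.* A polynomial $g$ of degree $k$ satisfies $\|g\|_q\le(q-1)^{k/2}\|g\|_2$ for $q\geq2$. By Minkowski's inequality, the same holds for tensor-valued polynomials. By Hölder's inequality, $\|g\|_1\ge3^{-k}\|g\|_2$.
- *Brascamp–Lieb inequality.* A probability density proportional to $\gamma e^{-U}$, with $U$ convex, satisfies $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$.

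### A.1 Proof of Theorem 1

**Upper bound in (a).** The algorithm is affine equivariant, so we may assume that $(\Sigma_++\Sigma_-)/2=I$. The eigenvalues of $\Sigma_\pm$ then lie in $[1/K,2]$.

Condition on $(Q,Y)$. By (1), and since $v\perp\mathbf 1$ and $v^\top Y=\|v\|^2$, both estimates in (2) are unbiased. Each is a weighted sum of independent terms. The squared weights sum to at most $1/n+4/\|v\|^2\le5/\|v\|^2$ and $1/m'+4/\Lambda\le5/\Lambda$, respectively. Hence
$$\mathbb E\|\widehat\mu_y-\mu_y\|^2\le10p/\|v\|^2,\qquad\mathbb E\|\widehat\Sigma_y-\Sigma_y\|^2\le40p^2/\Lambda .$$

The excess error of a plug-in rule is at most $\sum_y\mathrm{TV}(\widehat f_y,f_y)$. By Pinsker's inequality and the formula for Gaussian relative entropy, this is at most $C\sum_y(\|\widehat\mu_y-\mu_y\|+\|\widehat\Sigma_y-\Sigma_y\|)$ when the last sum is below $1/(2K)$. Otherwise the same bound on the excess error is trivial. Therefore
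$$\mathbb E[R-R_{\rm opt}\mid Q,Y]\le C\big(p/\sqrt\Lambda+\sqrt p/\|v\|\big).\tag{5}$$

Now fix $Q$, of rank $\rho\ge N_2$. We may assume that $N_2$ exceeds a large constant. The quadratic form $\|v\|^2=Y^\top(P-\mathbf 1\mathbf 1^\top/n)Y$ has mean $\rho-1$ and variance at most $2(\rho-1)$.

The subspace $W$ has codimension at most two in the row space. Deleting one row and the corresponding column of a symmetric contraction changes its squared Frobenius norm by at most 2, and its trace by at most 1. Thus
$$\Lambda=\sum_j\lambda_j^2-\frac{(\sum_j\lambda_j)^2}{m'}\ \ge\ \sum_{i,j}y_iy_jP_{ij}^2-4-\frac{(|\sum_iy_i\ell_i|+2)^2}{\rho-2}.$$

The first sum on the right has mean $N_2$. Its variance is $2\sum_{i\ne j}P_{ij}^4\le2N_2$, because $P_{ij}^2\le\ell_i$ and $\sum_jP_{ij}^2=\ell_i$. The last term has bounded mean, because $\mathbb E(\sum_iy_i\ell_i)^2=N_2\le\rho$. By the Chebyshev and Markov inequalities, $\min\{\Lambda,\|v\|^2\}\ge N_2/4$ with probability at least $1-C/N_2$. Substituting into (5) gives the bound.

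**Upper bound in (b).** Let $\eta=\tanh g^*$ and $\Delta=\widehat g-g^*$. Let $\Psi$ be the objective in (4) with the true coefficients $c_\alpha$. Since $c_0=0$, the gradient of $\Psi$ vanishes at $g^*$. Taylor's formula and the optimality of $\widehat g$ give
$$\tfrac12\int\gamma\operatorname{sech}^2(|g^*|+|\widehat g|)\,\Delta^2\le\Psi(\widehat g)-\Psi(g^*)\le\|\widehat c-c\|\,\|\Delta\|_2 .$$

Set $T=4\cdot3^rK$. By the Cauchy–Schwarz and Markov inequalities and hypercontractivity,
$$\int\gamma\,\Delta^2\,\mathbb 1\{|g^*|+|\widehat g|>T\}\le\|\Delta\|_4^2\cdot\frac{2K}T\le\tfrac12\|\Delta\|_2^2 .$$
It follows that $\|\Delta\|_2\le C\|\widehat c-c\|$.

Where $\widehat g$ and $g^*$ have different signs, $|\eta|\le|\Delta|$. The excess error is therefore at most $\|\Delta\|_2$. By Lemma 1,
$$\mathbb E\|\widehat c-c\|^2\le C\sum_{k\le r}p^k/N_k\le Cp^r/N_r .$$

**Lower bounds.** It suffices to prove (c), since $\mathbb EM_r=2N_r$ for fixed $Q$. We apply Lemma 2 to each model.

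*The model $\mathcal G$.* Let $E_1,\dots,E_D$, with $D=p(p+1)/2$, be an orthonormal basis of the symmetric matrices. The polynomials $h_a=(\mathbf x^\top E_a\mathbf x-\operatorname{tr}E_a)/\sqrt2$ are orthonormal. For $\varepsilon\le1/5$ and $\theta\in\{\pm1\}^D$, take zero means and
$$\Sigma_\pm=I\pm\Gamma_\theta,\qquad\Gamma_\theta=\sqrt2\,\varepsilon D^{-1/2}\sum_a\theta_aE_a .$$
These distributions belong to $\mathcal G$.

The projection of $f_\pm/\gamma$ onto the polynomials of degree at most two is $1\pm g_\theta$, with $g_\theta$ as in Lemma 2. Its squared norm is $1+\varepsilon^2$, whereas
$$\|f_\pm/\gamma\|_2^2=\det(I-\Gamma_\theta^2)^{-1/2}=1+\varepsilon^2+O(\varepsilon^4).$$
The remainder thus has norm $O(\varepsilon^2)$, which is condition (i).

For condition (ii), diagonalize $\operatorname{diag}(Y)$ on the whole row space. As in (1), the sketch is then equivalent to independent vectors $N(0,I+\lambda_j\Gamma_\theta)$, with
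$$\sum_j\lambda_j^2=\sum_{i,j}y_iy_jP_{ij}^2\le M_2 .$$
Changing one sign of $\theta$ gives relative entropy at most $C\varepsilon^2M_2/D$. Pinsker's inequality yields (ii).

*The model $\mathcal P_r$.* Choose $r$ disjoint blocks of $\lfloor p/r\rfloor$ coordinates. Let the $h_a$ be the $D=\lfloor p/r\rfloor^r\geq(p/2r)^r$ monomials containing one coordinate from each block. For $\varepsilon\le1$, take $\eta=\tanh g_\theta$. This function is odd in each block, so $\mathbb E\eta=0$. Condition (i) follows from $|\tanh t-t|\le t^2$.

For neighboring $\theta,\theta'$, let $h=g_{\theta'}-g_\theta$ and $g_t=g_\theta+th$, and set $f_{y,t}=\gamma(1+y\tanh g_t)$. Then $\|g_t\|_2\le1$ and
$$\partial_tf_{y,t}=y\,h\operatorname{sech}^2(g_t)\,\gamma .$$
By Lemma 3, Theorem 5 applies with $L=2\|h\|_2=4\varepsilon/\sqrt D$. This yields (ii). ∎

**Theorem 5 (Total variation bound).** *Let $f_{y,t}$, for $y=\pm1$ and $t\in[0,1]$, be $(r,J)$-regular densities. Suppose that they are continuously differentiable in $t$ as elements of $L^1$, with $\partial_tf_{y,t}=y\,u_t$. Suppose also that for each $t$ there is a tensor field $\omega_t$ such that, for all test functions $\phi$ and both values of $y$,*
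$$\int u_t\,\phi=\int\langle\omega_t,\nabla^r\phi\rangle,\qquad\int\frac{u_t^2+\|\omega_t\|^2}{f_{y,t}}\le L^2 .$$
*Then, given $Q$ and $Y$, the laws of $QX$ at $t=0$ and $t=1$ are within total variation distance $C_{r,J}\,L\sqrt{M_r}$.*

*Proof.* Let $\phi$ be a test function of $PX$, regarded as a function of $X$, with $|\phi|\le1$. Write $\nabla_i$ for the gradient in $\mathbf x_i$. We identify $(\mathbb R^{n\times p})^{\otimes r}$ with $(\mathbb R^n)^{\otimes r}\otimes(\mathbb R^p)^{\otimes r}$.

For $\ell_i\le1/2$, define $a_i=(Pe_i-\ell_ie_i)/(1-\ell_i)$. Its $i$-th coordinate is zero, and
$$Pa_i=Pe_i,\qquad\|a_i\|^2=\frac{\ell_i}{1-\ell_i}\le2\ell_i .$$
The derivative $\langle a^{\otimes r}\otimes A,\nabla^r\phi\rangle$ depends on $a$ only through $Pa$. Hence
$$\langle A,\nabla_i^r\phi\rangle=\langle(Pe_i)^{\otimes r}\otimes A,\nabla^r\phi\rangle=\langle a_i^{\otimes r}\otimes A,\nabla^r\phi\rangle,\tag{6}$$
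where the first equality holds for every $i$.

Fix $t$ and omit it from the notation. Put
$$\sigma_i=\frac{y_iu(\mathbf x_i)}{f_{y_i}(\mathbf x_i)},\qquad W_i=\frac{\omega(\mathbf x_i)}{f_{y_i}(\mathbf x_i)},\qquad\bar\omega=\int\omega .$$
Then $\mathbb E\sigma_i=0$, $\mathbb EW_i=\bar\omega$ and $\|\bar\omega\|\le L$. Moreover,
$$\frac d{dt}\mathbb E\phi=\sum_i\mathbb E[\sigma_i\phi],\qquad\mathbb E[\sigma_i\phi]=y_i\,\mathbb E\langle W_i,\nabla_i^r\phi\rangle .$$

With $S$ as in Lemma 4, define
$$V_i=\begin{cases}y_i\,S\big(a_i^{\otimes r}\otimes(W_i-\bar\omega)\big),&\ell_i\le1/2,\\[2pt]\sigma_i-y_i\,S(e_i^{\otimes r}\otimes\bar\omega),&\ell_i>1/2.\end{cases}$$
In both cases,
$$\mathbb E[\sigma_i\phi]=y_i\,\mathbb E\langle\bar\omega,\nabla_i^r\phi\rangle+\mathbb E[V_i\phi].$$
In the first case, this follows from (6) and Lemma 4 applied to the rows other than $i$, with $\mathbf x_i$ held fixed. In the second case it follows directly from Lemma 4.

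Each $V_i$ has mean zero over $\mathbf x_i$, because $S$ is linear and $a_i$ does not involve row $i$. Each is a sum of functions of at most $r+1$ rows. Also $\mathbb EV_i^2\le CL^2\ell_i^r$, where for $\ell_i>1/2$ we use $1\le2^r\ell_i^r$. Lemma 5 now gives
$$\mathbb E\Big(\sum_iV_i\Big)^2\le CL^2N_r .$$

By (6) and Lemma 4, the remaining terms sum to $\mathbb E[S(B)\phi]$, where
$$B=\sum_iy_i(Pe_i)^{\otimes r}\otimes\bar\omega,\qquad\|B\|^2=\|\bar\omega\|^2\sum_{i,j}y_iy_jP_{ij}^r .$$
By Cauchy–Schwarz, $|\frac d{dt}\mathbb E\phi|\le CL\sqrt{M_r}$. Integrate over $t$ and take the supremum over $\phi$. ∎

**Lemma 1 (Hermite coefficients).** *Suppose that $\mathbf x\sim N(0,I_p)$ and $\mathbb Ey=0$, with $\eta$ otherwise arbitrary. For fixed $Q\neq0$ and $|\alpha|=k\ge1$, the estimator (3) is unbiased and has variance at most $C_k/N_k$.*

*Proof.* Let $U_i$ be the $i$-th summand in (3). Since $\mathbf z_i/\sqrt{\ell_i}\sim N(0,I_p)$, we have $\mathbb EU_i^2=\ell_i^k$.

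Let $b_i=Pe_i-\ell_ie_i$ and $\zeta_i=X^\top b_i/\|b_i\|$. The vector $\zeta_i$ is standard Gaussian and independent of $(\mathbf x_i,y_i)$. Also $\mathbf z_i=\ell_i\mathbf x_i+\|b_i\|\zeta_i$, with $\|b_i\|^2=\ell_i(1-\ell_i)$.

Let $\mathbb E_i$ integrate out $(\mathbf x_i,y_i)$. The addition formula for Hermite polynomials and $c_0=0$ give
$$\mathbb E_iU_i=\sum_{0\ne\beta\le\alpha}\binom\alpha\beta^{1/2}c_\beta\,\ell_i^{|\beta|}\,\|b_i\|^{k-|\beta|}\,h_{\alpha-\beta}(\zeta_i).$$
If $b_i=0$, only the term $\beta=\alpha$ is present. That term equals $c_\alpha\ell_i^k$ and the others are centered, which proves unbiasedness.

The variable $U_i$ is $y_i$ times a polynomial of degree $k$ in $X$. Lemma 5 therefore gives $\mathbb E\{\sum_i(U_i-\mathbb E_iU_i)\}^2\le(k+1)N_k$.

It remains to treat the terms with $j=|\beta|\in[1,k-1]$. The Gram matrix of the $b_i$ is $G=(P-\operatorname{diag}(\ell_1,\dots,\ell_n))^2\preceq I$. By the Schur product theorem, $G^{\circ(k-j)}\preceq I\circ G^{\circ(k-j-1)}$. Hence
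$$\mathbb E\Big(\sum_i\ell_i^j\|b_i\|^{k-j}h_{\alpha-\beta}(\zeta_i)\Big)^2=\sum_{i,l}\ell_i^j\ell_l^jG_{il}^{k-j}\le\sum_i\ell_i^{k+j-1}\le N_k .$$
There are at most $2^k$ values of $\beta$, and $|c_\beta|\le1$. Thus $\operatorname{Var}\sum_iU_i\le C_kN_k$. ∎

**Lemma 2 (Assouad bound).** *Let $h_1,\dots,h_D$ be orthonormal polynomials of degree at most $r$ in $L^2(\gamma)$, and let $g_\theta=\varepsilon D^{-1/2}\sum_a\theta_ah_a$. Suppose that for every $\varepsilon\le1/5$ the model $\mathcal F$ contains distributions indexed by $\theta\in\{\pm1\}^D$ such that:*

(i) *$\int|d_\theta-g_\theta\gamma|\le C_1\varepsilon^2$;*

(ii) *given $(Q,Y)$, changing one sign of $\theta$ changes the law of $QX$ by at most $C_1\varepsilon\sqrt{M_r/D}$ in total variation.*

*Then $\mathcal R(\mathcal F,Q)\ge c\min\{1,\sqrt{D/\mathbb EM_r}\}$, where $c$ depends only on $r$ and $C_1$.*

*Proof.* Draw $\theta$ uniformly, and let $\kappa=C_1\varepsilon\sqrt{\mathbb EM_r/D}$. The law of $(Q,Y)$ does not depend on $\theta$. By (ii) and Jensen's inequality, the laws of the data given $\theta_a=1$ and given $\theta_a=-1$ are within $\kappa$ in total variation. Hence
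$$\mathbb E(\mathbb E[\theta_a\mid\text{data}])^2\le\mathbb E\big|\mathbb E[\theta_a\mid\text{data}]\big|\le\kappa .$$
Any data-dependent classifier $\psi$ therefore satisfies
$$\mathbb E\int\psi g_\theta\gamma\le\mathbb E\big\|\mathbb E[g_\theta\mid\text{data}]\big\|_2\le\varepsilon\sqrt\kappa .$$
Since $\|g_\theta\|_1\ge3^{-r}\varepsilon$, condition (i) gives
$$2\,\mathbb E[R(\psi)-R_{\rm opt}]\ge\varepsilon\,(3^{-r}-\sqrt\kappa-2C_1\varepsilon).$$
Take $\varepsilon$ to be a small multiple of $\min\{1,\sqrt{D/\mathbb EM_r}\}$. ∎

**Lemma 3 (Logistic paths).** *Let $g$ and $h$ be multilinear forms in $r$ disjoint blocks of coordinates, with $\|g\|_2\le1$. Put $f_y=\gamma(1+y\tanh g)$ and $u=h\operatorname{sech}^2(g)\gamma$. Then $f_y$ is $(r,J)$-regular with $J$ depending only on $r$. Moreover, there is a field $\omega$ such that $\int u\phi=\int\langle\omega,\nabla^r\phi\rangle$ for all test functions, and $\int(u^2+\|\omega\|^2)/f_y\le4\|h\|_2^2$.*

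*Proof.* *Regularity.* Let $\tau=1+y\tanh g\le2$. Every derivative of $1+\tanh$ is bounded by a constant times $1+\tanh$. By the chain rule, $\|\nabla^j\tau\|/\tau$ is therefore at most a fixed polynomial in $\|\nabla g\|,\dots,\|\nabla^jg\|$. We have $\int\gamma\|\nabla^lg\|^2\le r^l$, so hypercontractivity bounds the $L^4(\gamma)$ norm of $\|\nabla^j\tau\|/\tau$ by a constant.

By the Leibniz rule, $\langle A,\nabla^kf_y\rangle/f_y$ is a sum of $2^k$ terms. Each is bounded by $(\|\nabla^j\tau\|/\tau)\,\|A'\|$ for some $j$, where $A'$ is a contraction of $A$ with the Hermite tensor $\nabla^{k-j}\gamma/\gamma$. Since $\int\gamma\|A'\|^2\le k!\|A\|^2$, hypercontractivity and Cauchy–Schwarz prove regularity.

*The field $\omega$.* Let $\pi=\operatorname{sech}^2(g)\gamma$. This measure is invariant under changing the sign of any one block. With the other blocks fixed, $g$ is linear in the remaining block, so $2\log\cosh g$ is convex in it. The Brascamp–Lieb inequality thus applies to the conditional law of each block under $\pi$.

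Let $\phi^o$ be the part of $\phi$ that is odd in every block. It has conditional mean zero in block 1. Its derivatives in block 1 are still odd in the other blocks. Applying the inequality to the $r$ blocks in turn gives
$$\|\phi^o\|_{L^2(\pi)}\le\|\nabla^r\phi^o\|_{L^2(\pi)}\le\|\nabla^r\phi\|_{L^2(\pi)} .$$
The last step holds because $\phi^o$ is a signed average of reflections of $\phi$.

Since $h$ is odd in every block and $\pi\le\gamma$,
$$\Big|\int h\phi\,\pi\Big|=\Big|\int h\phi^o\pi\Big|\le\|h\|_2\,\|\nabla^r\phi\|_{L^2(\pi)} .$$
The Riesz representation theorem gives a field $w$ with $\int h\phi\,\pi=\int\langle w,\nabla^r\phi\rangle\pi$ and $\|w\|_{L^2(\pi)}\le\|h\|_2$. Take $\omega=w\pi$, and use $\pi^2/f_y=(1-y\tanh g)\pi\le2\pi$. ∎

**Lemma 4 (Higher-order scores).** *Let the rows of $X$ be independent with $(r,J)$-regular densities $f_j$, and let $F=\prod_jf_j$. For a tensor $B\in(\mathbb R^{n\times p})^{\otimes r}$, define $S(B)=(-1)^r\langle B,\nabla^rF\rangle/F$. Then, for all test functions $\phi$,*
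$$\mathbb E\langle B,\nabla^r\phi\rangle=\mathbb E[S(B)\phi],\qquad\mathbb ES(B)=0,\qquad\mathbb ES(B)^2\le C_rJ^r\|B\|^2 .$$
*Moreover, $S(B)$ is a sum of square-integrable functions of at most $r$ rows each, and it involves only rows that occur in $B$.*

*Proof.* By Cauchy–Schwarz, $\nabla^kf_j\in L^1$ for $k\le r$. This justifies integration by parts and gives the two identities. It also shows that $T_{j,k}=\nabla^kf_j(\mathbf x_j)/f_j(\mathbf x_j)$ is centered. By regularity, the covariance operator of $T_{j,k}$ is at most $JI$.

Split $B$ according to which of its $r$ row indices coincide. A partition with parts of sizes $k_1,\dots,k_q$ contributes, up to sign and the order of the tensor indices,
$$\sum_{j_1,\dots,j_q\ \rm distinct}\big\langle B_{j_1\dots j_q},\,T_{j_1,k_1}\otimes\dots\otimes T_{j_q,k_q}\big\rangle .$$
By independence, each term has second moment at most $J^q\|B_{j_1\dots j_q}\|^2$. Terms with different index sets are orthogonal, and at most $r!$ terms share an index set. The number of partitions depends only on $r$. ∎

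**Lemma 5 (Variance bound).** *Let $V_1,\dots,V_n$ be functions of $n$ independent variables. Suppose that $V_i$ has mean zero over the $i$-th variable, and is a sum of square-integrable functions of at most $q$ variables each. Then $\mathbb E(\sum_iV_i)^2\le q\sum_i\mathbb EV_i^2$.*

*Proof.* The orthogonal Hoeffding decomposition $V_i=\sum_AV_{i,A}$ contains only sets $A$ with $i\in A$ and $|A|\le q$. Therefore
$$\mathbb E\Big(\sum_iV_i\Big)^2=\sum_A\mathbb E\Big(\sum_{i\in A}V_{i,A}\Big)^2\le q\sum_{i,A}\mathbb EV_{i,A}^2=q\sum_i\mathbb EV_i^2 .\qquad∎$$

### A.2 Proof of Theorem 2

We begin with two observations.

*Appending a row.* This replaces $P$ by $P+\mathbf w\mathbf w^\top$, with $\|\mathbf w\|\le1$. Expand the entrywise powers by the binomial theorem and use $\|P^{\circ k}\|_{\rm op}\le1$ for $k\geq1$. We find that $N_r$ increases by an amount between $0$ and $2^r$. For $r\geq2$, $M_r$ increases by at most $2^{r+1}$.

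*Comparing the schemes.* Adding the two class sketches of $Q_{\rm sep}$ row by row produces a joint compression with $m/2$ rows, whose matrix is independent of the labels. Thus, for every model,
$$\mathcal R(\mathcal F,Q_{\rm sep}\text{ with }m\text{ rows})\le\mathcal R(\mathcal F,Q_{\rm joint}\text{ with }m/2\text{ rows}).\tag{7}$$

For $Q_{\rm joint}$, Lemma 6 gives $N_r\ge c\overline N_r$ with probability at least $1-n^{-2}$, and $\mathbb EM_r\le C(1+\overline N_r)$. Apply the upper bounds of Theorem 1 conditionally on $Q$, and the lower bounds of Theorem 1(c). Since $\overline N_r\le2n$ and $p\ge1$, the failure probability and the additive constant do not affect the rates. This proves (b) and the first half of (a). By (7), it also proves the upper bound in (c).

For $Q_{\rm sep}$, both classes have at least $n/4$ members, except with probability $2e^{-n/8}$. On that event we apply Lemma 6 to each class, conditionally on $Y$. The matrix $P$ is block diagonal. Before the class sums are appended, its off-diagonal contribution to $\mathbb EM_r$ vanishes for odd $r$, by Lemma 6(iv). For even $r\ge4$ and $ns\ge\sqrt m$, this contribution is bounded by a constant, by Lemma 6(iii). Since $M_r\le2n$ always, in both cases
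$$\mathbb EM_r\le C(1+\overline N_r).\tag{8}$$
Theorem 1(c) now gives the lower bound in (c).

It remains to treat $\mathcal G$ under $Q_{\rm sep}$. The lower bound follows from $M_2\le2\operatorname{rank}Q\le2(m+2)$. For the upper bound, both class matrices have full row rank with probability $1-O(n^{-2})$. The fractional labels are then $\pm1$, and each value occurs at least $m/2-1$ times. Hence $\Lambda\ge m-2$, while $\|v\|^2=n(1-\bar y^2)\ge3n/4$. Now apply (5). ∎

**Lemma 6 (Leverage of sparse Rademacher matrices).** *Let $Q$ be an $m\times n$ sparse Rademacher matrix satisfying Assumption 1. Then:*

(i) *with probability at least $1-n^{-2}$, $Q$ has rank $m$ and $N_r\ge c\overline N_r$;*

(ii) *$\mathbb EN_r\le C\overline N_r+1/n$;*

(iii) *$\mathbb E\sum_{i\ne j}P_{ij}^4\le C\{1+m/(ns)^2\}$;*

(iv) *$\mathbb EP_{ij}^r=0$ for $i\ne j$ and odd $r$; in particular, $\mathbb E\|P\mathbf 1\|^2\le m$.*

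*Proof.* Let $q_i$ be the columns of $Q/\sqrt s$, and let $k_i\sim\mathrm{Bin}(m,s)$ count their non-zero entries. The matrices $q_iq_i^\top\mathbb 1\{k_i\le1+8ms\}$ have operator norm at most $b=1/s+8m$. Their mean is $\mathbb P\{\mathrm{Bin}(m-1,s)\le8ms\}\,I\succeq\frac78I$.

We use the matrix Chernoff inequality (Tropp, 2012). It concerns a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, whose mean has smallest eigenvalue $\mu$. It states that the smallest eigenvalue of the sum is below $\mu/2$ with probability at most $m\,e^{-\mu/(8b)}$.

Combine this with the scalar Chernoff bound and a union bound. For $C_0$ large, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which:

- $G_{ij}:=\sum_{l\ne i,j}q_lq_l^\top\succeq(n/4)I$ for all $i\ne j$;
- every row of $Q$ has at most $2ns$ non-zero entries.

(i) On $\mathcal E$ we have $\sum_i\ell_i=m$, so $N_r\ge m^r/n^{r-1}$ by Jensen's inequality. If $Q_{ai}\ne0$, projecting $e_i$ onto row $a$ shows that $\ell_i\ge1/(2ns)$. Zero columns have $\ell_i=0$. Hence $N_r\ge m/(2ns)^{r-1}$ as well.

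(ii) On $\mathcal E$ we have $\ell_i\le4k_i/(ns)$, and $\mathbb Ek_i^r\le C\{(ms)^r+ms\}$. Off $\mathcal E$, use $N_r\le n$.

(iii) Let $A=(q_i\ q_j)$ and $H=A^\top G_{ij}^{-1}A$. On $\mathcal E$, the $\{i,j\}$ block of $P$ equals $I-(I+H)^{-1}$. Thus
$$|P_{ij}|=\frac{|H_{12}|}{\det(I+H)}\le|q_i^\top G_{ij}^{-1}q_j| .$$
For a fixed vector $z$, we have $\mathbb E(q_i^\top z)^4\le3\|z\|^4+s^{-1}\sum_az_a^4$. Applying this twice, and using $\mathbb E\|q_j\|^4\le m^2+m/s$, gives
$$\mathbb E(q_i^\top Bq_j)^4\le C\|B\|_{\rm op}^4(m^2+m/s^2)$$
for every fixed matrix $B$. Take $B=G_{ij}^{-1}\mathbb 1\{G_{ij}\succeq nI/4\}$, which is independent of $q_i$ and $q_j$, and sum over pairs. Off $\mathcal E$, use $\sum_{i,j}P_{ij}^4\le n$.

(iv) Changing the sign of column $i$ preserves the law of $Q$ and changes the sign of $P_{ij}$. The case $r=1$ gives $\mathbb E\|P\mathbf 1\|^2=\mathbb E\operatorname{tr}P\le m$. ∎

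## Appendix B Proofs for the Extensions

### B.1 Proof of Theorem 3

The labels are independent, so the chain rule gives
$$\sum_iI(y_i;QX)\le I(Y;QX)\le\sum_iI(y_i;QX,Y_{-i}),$$
where $Y_{-i}$ omits $y_i$. For a uniform sign $y$ and any variable $Z$,
$$\tfrac12\mathbb E(\mathbb E[y\mid Z])^2\le I(y;Z)\le\mathbb E(\mathbb E[y\mid Z])^2 .$$

*Upper bound.* A term with $\ell_i>1/2$ is at most $1\le2^r\ell_i^r$. Suppose that $\ell_i\le1/2$, and condition on $Y_{-i}$. Then $\mathbf x_i\sim\nu$, and the other rows are independent with regular densities.

The function $\eta$ is orthogonal in $L^2(\nu)$ to all polynomials of degree less than $r$. Let $w$ be the field given by Lemma 7. For a test function $\phi$ of $PX$, identity (6) and Lemma 4, applied to the other rows, give
$$\mathbb E[y_i\phi]=\mathbb E[\eta(\mathbf x_i)\phi]=\mathbb E\langle w(\mathbf x_i),\nabla_i^r\phi\rangle=\mathbb E\big[S(a_i^{\otimes r}\otimes w(\mathbf x_i))\,\phi\big].$$
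Test functions are dense in $L^2$. Therefore
$$\mathbb E(\mathbb E[y_i\mid QX,Y_{-i}])^2\le C\|a_i\|^{2r}\|w\|_{L^2(\nu)}^2\le C\ell_i^r .$$

*Lower bound.* The Poincaré inequality implies that all moments of $\nu$ are finite. Choose a vector $z$ with $\Delta=\mathbb E[y(z^\top\mathbf x)^r]\ne0$, and set
$$t_i=\sum_jP_{ij}\,z^\top(\mathbf x_j-\mathbb E\mathbf x).$$
This is a function of $QX$. The terms with $j\ne i$ are independent of $(\mathbf x_i,y_i)$, and the class moments below order $r$ agree. Hence $\mathbb E[y_it_i^r]=\ell_i^r\Delta$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb Et_i^{2r}\le C(\sum_jP_{ij}^2)^r=C\ell_i^r$. By Cauchy–Schwarz, whenever $\ell_i>0$,
$$\mathbb E(\mathbb E[y_i\mid QX])^2\ge\frac{(\mathbb E[y_it_i^r])^2}{\mathbb Et_i^{2r}}\ge c\,\ell_i^r .\qquad∎$$

**Lemma 7 (Vanishing moments).** *Let $\nu$ satisfy $\operatorname{Var}_\nu\phi\le C_P\int\|\nabla\phi\|^2\nu$. Let $\eta\in L^2(\nu)$ be orthogonal to all polynomials of degree less than $r$. Then there is a field $w$ with $\|w\|_{L^2(\nu)}\le C_P^{r/2}\|\eta\|_{L^2(\nu)}$ such that $\int\eta\phi\,\nu=\int\langle w,\nabla^r\phi\rangle\nu$ for all test functions.*

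*Proof.* Choose a polynomial $q$ of degree less than $r$ with $\int\nabla^k(\phi-q)\,\nu=0$ for all $k<r$, by fixing its coefficients from the top degree down. Applying the Poincaré inequality $r$ times gives $\|\phi-q\|_{L^2(\nu)}\le C_P^{r/2}\|\nabla^r\phi\|_{L^2(\nu)}$. Since $\int\eta\phi\,\nu=\int\eta(\phi-q)\nu$, the Riesz representation theorem provides $w$. ∎

### B.2 Proof of Theorem 4

Assumption 1 holds for large $n$. By (7), it suffices to prove the upper bound for $Q_{\rm joint}$ and the lower bound for $Q_{\rm sep}$.

*Upper bound.* Let $k$ be the largest integer with $k\epsilon<1$. Then $\overline N_k\to\infty$, so $N_1\ge\dots\ge N_k\to\infty$ in probability by Lemma 6.

Classify by the sign of $\widehat\eta=\sum_{1\le|\alpha|\le k}\widehat c_\alpha h_\alpha$. The excess error is at most $\min\{1,\|\widehat\eta-\eta\|_2\}$. By Lemma 1, the estimation error tends to zero in probability, uniformly over $\mathcal L$. The squared truncation error is
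$$\sum_{|\alpha|>k}c_\alpha^2\le\frac{\int\gamma\|\nabla\eta\|^2}{k+1}\le\epsilon .$$

*Lower bound.* Let $k$ be the smallest even integer with $k\ge4$ and $k\epsilon>1$. Set $r=k+1\le6/\epsilon$.

We first show that $M_r\to0$ in probability. We have $\overline N_k\to0$. Consider one class, of size $n_y\geq n/4$, before its all-ones row is appended. By Lemma 6(ii), its largest leverage score tends to zero in probability. The appended unit vector $\mathbf w\propto(I-P)\mathbf 1$ satisfies
$$\max_i|w_i|\le\frac{1+\|P\mathbf 1\|}{(n_y-\|P\mathbf 1\|^2)^{1/2}},$$
which tends to zero in probability by Lemma 6(iv). Thus $\max_i\ell_i\to0$ in probability for $Q_{\rm sep}$.

For $Q_{\rm sep}$, the matrix $P$ is block diagonal and $|P_{ij}|\le\max_l\ell_l$. Since $k$ is even, it follows that $M_r\le(\max_l\ell_l)M_k$. By (8), $\mathbb EM_k$ is bounded. Hence $M_r\to0$ in probability.

We next construct two regression functions. Set $\beta_*=4\sqrt r$ and $\beta_j=j/\sqrt r$ for $0\le j<r$. Let $\mathsf L_j$ be the Lagrange polynomials for the nodes $\beta_j$. With $x_{(1)}$ denoting the first coordinate, define
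$$\eta_0(\mathbf x)=\frac1{8\sqrt r}\Big\{\cos(\beta_*x_{(1)})-\sum_j\mathsf L_j(\beta_*)\,e^{(\beta_j^2-\beta_*^2)/2}\cos(\beta_jx_{(1)})\Big\}.$$

The $l$-th Hermite coefficient of $\cos(\beta x_{(1)})$ is a constant, depending only on $l$, times $\beta^le^{-\beta^2/2}$. Lagrange interpolation is exact for $\beta^l$ when $l<r$. So $\eta_0$ is orthogonal to all polynomials of degree less than $r$.

Furthermore,
$$\sum_j|\mathsf L_j(\beta_*)|\le\sum_j\frac{(4r)^{r-1}}{j!\,(r-1-j)!}\le(8e)^r .$$
The coefficients of the correction terms therefore have absolute sum at most $(8e^{-6.5})^r<0.02$. It follows that $\eta_0$ is 1-Lipschitz and $|\eta_0|\le1/2$. Using $|\cos|\ge\cos^2$, we also get $\|\eta_0\|_1\ge1/(17\sqrt r)$. Thus $\pm\eta_0$ define two members of $\mathcal L$.

Join them by the path $f_{y,t}=\gamma\{1+y(2t-1)\eta_0\}$. These densities are at least $\gamma/2$. They are regular uniformly in $t$, because every derivative of $\eta_0$ is bounded. By Lemma 7 with $\nu=\gamma$, the hypotheses of Theorem 5 hold with constants independent of $n$. The total variation distance between the two laws of the data is therefore at most $\mathbb E\min\{1,C\sqrt{M_r}\}$, which tends to zero.

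The excess errors of any classifier under $\eta_0$ and $-\eta_0$ sum to $\|\eta_0\|_1$. Consequently,
$$\liminf_{n\to\infty}\mathcal R(\mathcal L,Q_{\rm sep})\ge\tfrac12\|\eta_0\|_1\ge\frac{\sqrt\epsilon}{34\sqrt6}.\qquad∎$$

## References

Artstein, S., Ball, K., Barthe, F., and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *Journal of the American Mathematical Society*, 17:975–982.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Dembo, A., Kagan, A., and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7:343–350.

Dereziński, M. (2023). Algorithmic Gaussianization through sketching: Converting data into sub-gaussian random designs. *Conference on Learning Theory*. arXiv:2206.10291.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101:269–284.

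Falcone, R., Montanari, A., and Anderlucci, L. (2019). Matrix sketching for supervised classification with imbalanced classes. arXiv:1912.00905.

Fan, Z., Shen, Y., Wang, H., and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Transactions on Information Theory*, 66.

Lapanowski, A. F. and Gaynanova, I. (2020). Compressing large sample data for discriminant analysis. arXiv:2005.03858.

Maiboroda, R. and Sugakova, O. (2019). Jackknife covariance matrix estimation for observations from mixture. arXiv:1912.07948.

Patrini, G., Nock, R., Rivera, P., and Caetano, T. (2014). (Almost) no label no cry. *Advances in Neural Information Processing Systems*, 27.

Reeves, G. (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

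Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Ye, H., Li, Y., Chen, C., and Zhang, Z. (2017). Fast Fisher discriminant analysis with randomized algorithms. *Pattern Recognition*, 72:82–92.
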